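# Certifying Multistage Stochastic Programs by Time Reversal: Optimality Gaps Without Smoothness Under Time-Symmetric Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-driven certificate for a multistage stochastic program must account for every way of predicting the future from the past, including those the fitted model missed. The certificate of Fang, Park, and Hanasusanto assumes a known sufficient summary of the history and known smoothness constants, and its rate deteriorates with the summary's dimension. We replace these assumptions with a symmetry: the observations are functions of a hidden Markov chain, and given its current state, the previous and next observations have the same distribution. Every function of a stationary reversible chain qualifies, in any dimension.

For bounded stage responses that are Lipschitz in $q$ state and decision variables, we construct a finite-sample upper confidence bound on a policy's optimality gap. It is valid for all such processes and any forecasting model. With $N$ paths of $T$ stages and the model's own continuation values, the expected bound is at most twice the true gap plus a per-stage term of order

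$$\text{forecast error}+(NT)^{-1/\max\{4,q\}}+N^{-1},$$

up to a logarithmic factor at $q=4$. The forecast error is measured against the hidden state. Both sampling terms are optimal, and neither depends on the dimension or regularity of the uncertainty. For Lipschitz programs, certificate-guided stopping terminates on every fully observed stationary reversible chain. One record suffices to certify realized cost, without a mixing assumption. Under the Markov property alone, we show that perfect information can be the best certifiable benchmark.

## 1 Introduction

Multistage stochastic programs (MSPs) describe how a reservoir, a battery, or an inventory should be operated while uncertainty is revealed. Policies for these problems can be trained on many observed variables, and their costs are easy to estimate on held-out paths. Showing that no other policy is much better is harder. A competitor might exploit a pattern in the observations that the training procedure never found.

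Fang, Park, and Hanasusanto (2026) bound this risk with an information relaxation whose conditional means are calibrated from data. Their construction needs a history summary known to be sufficient for prediction, together with certified Hölder constants. For smoothness $s$ and summary dimension $d$, its radius has order $(\log N/N)^{s/(2s+d)}$, whether or not an accurate forecast is available. They also note that their stopping rule controls false declarations but need not terminate.

The difficulty is that a forecast's observed error mixes irreducible noise with missed structure. Two independent continuations of the same history would separate them, but a sample path contains only one.

Time symmetry supplies the second. Suppose the observation $\xi_t$ is a function of the state $X_t$ of a stationary reversible Markov chain. Given $X_t$, the observations $\xi_{t-1}$ and $\xi_{t+1}$ are independent and identically distributed. For every bounded vector function $\psi$ and every bounded forecast $u_t$ computed from the past,

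$$\mathbb E\big\|\mathbb E[\psi(\xi_{t+1})\mid X_t]-u_t\big\|^2=\underbrace{\mathbb E\|\psi(\xi_{t+1})-u_t\|^2}_{\text{observed error}}-\underbrace{\tfrac12\,\mathbb E\|\psi(\xi_{t+1})-\psi(\xi_{t-1})\|^2}_{\text{irreducible noise}}.\tag{1}$$

The left side measures what the forecast missed, even relative to an observer who sees $X_t$. The right side can be estimated without knowing the chain. We turn this identity into a bound that is uniform over states and decisions and holds along dependent records.

**Contributions.**

1. Under exact time symmetry, or a known bound on its violation, we calibrate an arbitrary forecast without smoothness, a sufficient summary, or mixing. The forecast may be trained sequentially on the certification paths (Theorem 1).
2. We certify the expected optimality gap from independent paths and realized cost from a single record. The width adapts to the forecast's actual accuracy (Theorem 2 and Corollary 1).
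3. For Lipschitz programs, we give a valid stopping rule that terminates almost surely on every fully observed stationary reversible chain (Theorem 3).
4. Under exact symmetry, the sampling terms are optimal in $N$ and $T$ among all certificates, up to a logarithmic factor at $q=4$. The Markov property cannot replace the symmetry (Theorem 4).

These gains have two costs. Time symmetry is a real restriction, and many river-flow records are directional (Lawrance, 1991). Our exponent also depends on the number of state and decision variables, whereas that of Fang et al. does not. Theorem 4 shows that the second cost is unavoidable under our assumptions.

## 2 Related Work

**Information relaxation and policy assessment.** Our benchmark follows Rogers (2007) and Brown et al. (2010). We take from Fang et al. the stage responses, the pairing of policy and benchmark on one path, and the allocation of failure probabilities across checks. We replace their calibration step. Park and Hanasusanto (2024) learn decisions from Markov data under Lipschitz assumptions, with an exponent that grows with the data dimension. The preprint arXiv:2612.47818 studies certification of stopping policies on a known design of finitely many cells.

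**Valid and adaptive confidence statements.** Low (1997) limits adaptation to unknown smoothness. Barber (2020) and Shah and Peters (2020) prove impossibility results for distribution-free regression and conditional independence testing. Our lower bounds adapt their idea of hiding dependence in a continuous variable. With known noise variance, adaptive confidence balls exist down to radius $n^{-1/4}$, and knowledge of the variance is essential (Li, 1989; Baraud, 2004). Identity (1) supplies that knowledge through a difference-based estimate in the spirit of Rice (1984).

**Paired outcomes.** Baird (1995) uses two independent successors to estimate squared Bellman residuals. Johnson et al. (2024) obtain distribution-free guarantees for conditional probabilities from two independent labels per input. These are the closest statistical ideas, and both require paired data. Our pairs come from an ordinary trajectory. They overlap, and one member of each pair is already known to the forecaster.

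**Reversibility.** The conditional independence behind (1) is classical and underlies reflection positivity (Fröhlich et al., 1978). Reversal yields significance tests without mixing bounds (Besag and Clifford, 1989; Chikina et al., 2017). Symmetry has also been used to test finite chains (Daskalakis et al., 2018) and to analyze temporal-difference learning (Ollivier, 2018). We require it only of the exogenous process. Our concentration argument uses the forward and backward martingale method of Lyons and Zheng (1988) and Naor et al. (2006), followed by chaining (Dudley, 1967). We know of no earlier use of time symmetry to certify an optimality gap.

## 3 Problem Setup and Method Overview

A sample path is $\xi=(\xi_0,\ldots,\xi_{T+1})$, with values in a standard Borel space $\Xi$. It includes one observation before the first stage, and its law does not depend on decisions. The initial state $s_1$ is a known function of $\xi_1$. At stage $t$, a policy uses $\xi_0,\ldots,\xi_t$ to choose

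$$x_t\in\mathcal X_t(s_t,\xi_t)=\{x:A_tx\le b_t(\xi_t)+B_ts_t\}.$$

It then pays $c_t(s_t,x_t,\xi_{t+1})$ and moves to $s_{t+1}=f_t(s_t,x_t,\xi_{t+1})$. All maps are known and measurable, costs are bounded, and reachable feasible sets are nonempty. Convexity is not required.

Write $C(x,\xi)$ for total cost, $J(\pi)$ for expected cost, and $V^\star$ for its infimum over all feasible nonanticipative policies. We seek an upper confidence bound on

$$\operatorname{gap}(\widehat\pi)=J(\widehat\pi)-V^\star$$

from $N\ge1$ independent paths $\xi^1,\ldots,\xi^N$.

**Assumption 1 (Time symmetry).** *There is a Markov chain $X_0,\ldots,X_{T+1}$ on standard Borel spaces such that each $\xi_t$ is a measurable function of $X_t$. The conditional laws $K_t^\pm$ of $\xi_{t\pm1}$ given $X_t$ satisfy, for a known $\tau\ge0$,*

$$\frac1T\sum_{t=1}^T\mathrm{TV}(K_t^+,K_t^-)^2\le\tau^2\quad\text{almost surely}.$$

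The chain, its state space, and the observation maps are unknown. Every process satisfies the assumption with $\tau=1$, by taking $X_t$ to be the history. Our main case is $\tau=0$.

This case contains $\xi_t=g(X_t)$ for every stationary reversible chain and every measurable $g$. Examples of such chains are scalar Gaussian first-order autoregressions, birth–death chains, and sampled gradient diffusions in any dimension. Independent reversible factors may be combined with independent and identically distributed (i.i.d.) noise through any nonlinear map. The resulting observations need not be Markov. Known seasonal effects can be placed in $c_t,f_t,b_t$.

Fix continuation functions $v_t(s,w)$ with $v_{T+1}=0$. Let $\mathcal A_t$ contain every pair $a=(s,x)$ reachable at stage $t$, even under perfect information. We call $a$ a *query* and define its *response* by

$$H_t(a,w)=c_t(a,w)+v_{t+1}(f_t(a,w),w).$$

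**Assumption 2 (Responses).** *Each $H_t$ takes values in a known interval of length $W>0$. There are $L\ge1$ and $q>0$ such that, for every $t$ and $\epsilon\in(0,1]$, a known set of at most $(L/\epsilon)^q$ queries approximates every response to within $\epsilon W$, uniformly in $w$.*

This assumption concerns only known functions. It holds for bounded responses that are uniformly Lipschitz in a query from a bounded subset of $\mathbb R^q$. No regularity in $w$ is needed. The constants $W$ and $L$ may depend on $T$.

**Forecasts.** Put $n=NT$ and order the pairs $k=(i,t)$, $1\le t\le T$, lexicographically. A bar over a quantity indexed by $k$ denotes its average over these pairs. Write $K_k^\pm$ for $K_t^\pm$ on path $i$.

A *forecast* $\widehat K_k$ is a probability measure on $\Xi$, computed by any measurable rule from the earlier paths and $\xi_0^i,\ldots,\xi_t^i$. We also use a *reference kernel* $R_k=R_t(\cdot\mid\xi_t^i)$, which only centers and scales the calibration statistic. A fitted Markov model can serve in both roles.

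The policy, continuation functions, reference kernels, and forecasting rule are chosen independently of the $N$ paths. All probabilities condition on these choices.

The forecast assigns the mean $\widehat Q_k(a)=\int H_t(a,w)\widehat K_k(dw)$ to each query. Its largest error is

$$\Delta_k=\sup_{a\in\mathcal A_t}\Big|\int H_t(a,w)\,(K_k^+-\widehat K_k)(dw)\Big|\le W.\tag{2}$$

Since the hidden chain is exogenous, a certificate needs only the average $\overline\Delta$. We bound it in Section 4 and use the bound in Section 5.

To describe width, suppose that $K_k^\pm$ and $\widehat K_k$ have densities $p_k^\pm$ and $\widehat p_k$ with respect to $R_k$. With norms in $L^2(R_k)$, define

$$\mathcal E^2=\mathbb E\,\overline{\|p^+-\widehat p\|^2},\qquad \Lambda^2=\mathbb E\,\overline{\max\{\|p^+\|,\|p^-\|,\|\widehat p\|\}^2}\ \ge1.\tag{3}$$

When $\widehat K=R$ and $\tau=0$, the squared forecast error $\mathcal E^2$ is the average $\chi^2$-divergence of $K^+$ from the model, and $\Lambda^2=1+\mathcal E^2$. The algorithm does not use these quantities, and coverage does not require the densities to exist.

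## 4 Calibration by Time Reversal

### 4.1 A radius for finitely many functions

Fix measurable maps $\psi_t:\Xi\to[0,1]^M$, and let

$$d_k=\int\psi_t\,d(K_k^+-\widehat K_k)$$

be the error in their predicted means. Applying (1) directly would count correlated coordinates many times. We therefore rescale by the mean $\mu_k$ and covariance $\Sigma_k$ of $\psi_t$ under $R_k$:

$$\phi_k(w)=(I+\Sigma_k)^{-1/2}(\psi_t(w)-\mu_k),\qquad r_k^\pm=\phi_k(\xi^i_{t\pm1}),\qquad u_k=\int\phi_k\,d\widehat K_k.$$

The observable counterpart of (1) is

$$Z_k=\langle r_k^+,\,r_k^--2u_k\rangle+\|u_k\|^2.$$

For a confidence parameter $\ell\ge1$, set

$$\eta=\sqrt{M\Big(\frac\ell n+\tau^2\Big)},\qquad \Gamma=\overline Z+\eta\Big(\frac{\overline{Z^2}}M+2\,\overline{\|u\|^2}+3\Big),\qquad \rho=\begin{cases}\sqrt{2\Gamma_+},&\eta\le1/8,\\ 1,&\eta>1/8.\end{cases}\tag{4}$$

**Proposition 1 (Finite-family radius).** *Under Assumption 1:*

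*(a) With probability at least $1-2e^{-\ell}$, we have $\overline{\|d\|_\infty}\le\rho$.*

*(b) If the densities in (3) exist, then $\mathbb E\rho\le\sqrt2\,\mathcal E+8\Lambda\sqrt\eta$.*

*(c) In all cases, $\mathbb E\rho\le\big(2M\,\mathbb E\,\overline{\|d\|_\infty^2}\big)^{1/2}+8\sqrt{M\eta}$.*

The statistics $Z_k$ along a path can be strongly dependent. Their fluctuation nevertheless splits into one martingale running forward in time and another running backward, so no mixing time appears. The backward martingale does not involve the forecast. This is why the forecast can be learned from the same record.

### 4.2 From finitely many functions to all queries

Fix $\delta\in(0,1)$ and define

$$\omega=\Big(\frac{\log(8/\delta)}n+\tau^2\Big)^{1/\max\{4,q\}},\qquad j_\star=\max\{0,\lfloor\log_2(1/\omega)\rfloor\}.\tag{5}$$

For $j=0,\ldots,j_\star$, let $\mathcal A_{t,j}$ be the cover in Assumption 2 at resolution $2^{-j}$. Repeat points if necessary so that it has $M_j=\lfloor(2^jL)^q\rfloor$ entries.

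At level zero, the coordinates of $\psi_t$ are the responses on $\mathcal A_{t,0}$, shifted and divided by $W$ to lie in $[0,1]$. At level $j\ge1$, assign each $a\in\mathcal A_{t,j}$ a parent $a'\in\mathcal A_{t,j-1}$ whose response is within $2^{1-j}W$. The corresponding coordinate is

$$\frac12+\frac{H_t(a,w)-H_t(a',w)}{2^{2-j}W}\in[0,1].$$

Let $\rho_j$ be the radius (4) for level $j$, with $\ell_j=\log(8/\delta)+\min\{j,j_\star-j\}$. The calibration radius is

$$\beta=W\min_{0\le j'\le j_\star}\Big\{2^{1-j'}+4\sum_{j=0}^{j'}2^{-j}\rho_j\Big\}.\tag{6}$$

Write $\widetilde\omega=\omega$ if $q\ne4$, and $\widetilde\omega=(1+j_\star)^{5/4}\omega$ if $q=4$.

**Theorem 1 (Calibration without smoothness).** *Under Assumptions 1 and 2,*

$$\mathbb P\{\overline\Delta\le\beta\}\ge1-\delta.$$

*If the densities in (3) exist, then, for a constant $C_{L,q}$ depending only on $L$ and $q$,*

$$\mathbb E\beta\le W\big(12\,\mathcal E+C_{L,q}\Lambda\widetilde\omega\big).\tag{7}$$

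The theorem does not make a difficult forecasting problem easier. It shows that an accurate forecast can be verified, whatever structure made it accurate and however large $\Xi$ is. If the modeling assumptions behind the forecast are wrong, the radius remains valid.

**Separable responses.** Suppose that, apart from a term independent of $w$, every response is a combination of $M$ fixed $[0,1]$-valued functions with coefficient $\ell_1$-norm at most $W$. Proposition 1 then permits $\beta=W\rho$ directly. At $\tau=0$, its sampling term has order $(M/n)^{1/4}$ for any number of state and decision variables.

## 5 Certifying the selected policy

### 5.1 Computing the certificate

On path $i$, a feasible decision sequence $x$ with queries $a_1,\ldots,a_T$ has penalized cost

$$F_i(x)=C(x,\xi^i)+\sum_{t=1}^T\big[\widehat Q_{(i,t)}(a_t)-H_t(a_t,\xi_{t+1}^i)\big].$$

Let $\underline Y_i\le\inf_xF_i(x)$ be a certified lower bound, computed measurably from the first $i$ paths. The infimum is over all sequences feasible with perfect information. The paired gap is

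$$D_i=F_i(x^{\widehat\pi})-\underline Y_i\ge0.$$

As in Fang et al., we require a bound $D_i\le D_{\max}$ fixed in advance.

**Algorithm 1: Certification by time reversal.**

*Input.* The choices in Section 3, the bound $D_{\max}$, $N$ paths, and $\alpha,\delta\in(0,1)$.

1. **Forecast.** Pass through the paths in order and record each $\widehat K_k$.
2. **Calibrate.** Compute $\beta$ from (4)–(6).
3. **Replay.** On the same paths, compute $D_1,\ldots,D_N$.
4. **Report.** Return

$$G=\frac1N\sum_{i=1}^ND_i+2T\beta,\qquad U=G+\sqrt{2cG}+2c,\qquad\text{where } c=\frac{(D_{\max}+2TW)\log(1/\alpha)}N.\tag{8}$$

**Theorem 2 (Coverage).** *Under Assumptions 1 and 2, the following hold for every $N\ge1$.*

*(a) With probability at least $1-\alpha-\delta$, we have $\operatorname{gap}(\widehat\pi)\le U$.*

*(b) Fix any feasible nonanticipative competitor $\pi$, which may depend on the true law. With probability at least $1-\alpha-\delta$,*

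$$\frac1N\sum_{i=1}^N\big[C(x^{\widehat\pi},\xi^i)-C(x^\pi,\xi^i)\big]\le G+TW\sqrt{\frac{2\log(1/\alpha)}{NT}}.$$

Part (b) applies to a single chronology. It bounds how much an optimal policy would have saved on that record, although this policy is unknown.

### 5.2 When is the certificate informative?

Consider a fixed model $\widehat K_k=\widehat K_t(\cdot\mid z_t^i,\xi_t^i)$. Here $z_t$ is an optional component of $s_t$ that decisions do not affect, such as a recursive filter. Choose $v$ to solve the model's Bellman equations,

$$v_t(s,w)=\min_{x\in\mathcal X_t(s,w)}\int H_t((s,x),w')\,\widehat K_t(dw'\mid z(s),w),\tag{9}$$

and suppose the minima are attained measurably. The inner problem then has value $v_1(s_1,\xi_1)$. We use this value as $\underline Y_i$ and take $D_{\max}=TW$.

**Corollary 1 (Certificate width).** *In this setting, suppose Assumptions 1 and 2 hold and the densities in (3) exist. For every selected policy and every $\kappa\in(0,1]$,*

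$$\mathbb EU\le(1+\kappa)\operatorname{gap}(\widehat\pi)+C_{L,q}TW\Big[\underbrace{\mathcal E}_{\text{forecast}}+\underbrace{\Lambda\widetilde\omega}_{\text{calibration}}+\underbrace{\frac{\log(1/\alpha)}{\kappa N}}_{\text{unseen paths}}\Big].\tag{10}$$

For $\tau=0$ and $q<4$, the calibration term has order $(NT)^{-1/4}$, even with infinite-dimensional observations. The bound is statistical. Solving (9) or the inner problem can still be computationally hard.

### 5.3 A stopping rule that terminates

Call the program *Lipschitz* if there are compact state sets $\mathcal S_t$, with $s_1\in\mathcal S_1$, and compact sets $\mathcal A_t\subset\mathbb R^q$ such that:

- $\varnothing\ne\{s\}\times\mathcal X_t(s,w)\subseteq\mathcal A_t$ for all $s\in\mathcal S_t$ and $w\in\Xi$;
- $f_t(\mathcal A_t,w)\subseteq\mathcal S_{t+1}$ for all $w$;
- $c_t$ and $f_t$ are Lipschitz on $\mathcal A_t$, uniformly in $w$.

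Fix a tolerance $\epsilon>0$, a failure probability $\bar\alpha\in(0,1)$, and refining finite partitions $\mathcal P_\nu$ that generate the Borel sets of $\Xi$. Put $N_\nu=\nu|\mathcal P_\nu|$. At check $\nu=1,2,\ldots$, proceed as follows.

1. For each stage, draw a separate batch of $N_\nu$ paths. Let $\widehat K_t(\cdot\mid w)$ be the empirical law of $\xi_{t+1}$ among those with $\xi_t$ in the cell of $w$. Use a fixed law for empty cells.
2. Solve (9), and let $\widehat\pi_\nu$ be its minimizing policy.
3. Run Algorithm 1 on $N_\nu$ fresh paths, with $R=\widehat K$, $\tau=0$, and $\alpha=\delta=\bar\alpha/[2\nu(\nu+1)]$. Stop if $U\le\epsilon$.

**Theorem 3 (Valid stopping that terminates).** *Consider a Lipschitz program. Under Assumption 1 with $\tau=0$, the probability of stopping at a policy whose gap exceeds $\epsilon$ is at most $\bar\alpha$. If $\xi$ is itself a stationary reversible Markov chain, the procedure stops almost surely.*

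The transition kernel need only be measurable. The stopping time depends on how hard the chain is to learn, but the user supplies no bound on that difficulty.

## 6 Statistical Boundaries

Fix a program and a policy $\widehat\pi$. A statistic $U$ of $N$ paths is *valid over a class of laws* if $\mathbb P\{\operatorname{gap}(\widehat\pi)\le U\}\ge1-\alpha$ for every law in the class. The results below apply to all such statistics.

Let the observations be $\xi_t=(w_t,y_t)$ with an auxiliary feature $y_t\in[0,1)$. The program and $\widehat\pi$ use only $w$. For a stationary finite Markov chain $X$ and a map $g$, let $P_X$ be the law under which $w_t=g(X_t)$ and the $y_t$ are i.i.d. uniform, independently of $X$. Let $V_X$ be the optimal cost when $X_t$ is also observed.

**Proposition 2 (A hidden state cannot be ruled out).** *Suppose $U$ is valid over all stationary Markov laws. Then, for every $N$,*

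$$P_X^N\{U\ge J(\widehat\pi)-V_X\}\ge1-\alpha.$$

*If $X$ is reversible, validity over stationary reversible Markov laws suffices.*

This explains why (3) measures forecast error against the hidden state. Finite data cannot exclude that a seemingly useless feature reveals that state.

**Theorem 4 (Limits of certification).**

*(a) Let $w_t$ be i.i.d. on a finite set and $y_t$ be independent i.i.d. uniform variables. If $U$ is valid over all stationary Markov laws, then, for every $N$, with probability at least $1-\alpha$,*

$$U\ge J(\widehat\pi)-\mathbb E\inf_xC(x,\xi).$$

*(b) For all positive integers $q$ and $T$, there are a Lipschitz program with $q$ decision variables and a policy $\widehat\pi$ with the following property. Assumption 2 holds with $v=0$ and $W=L=1$. For every $N$, there is an i.i.d. law $P_0$ under which $\widehat\pi$ is optimal, and every $U$ valid over stationary reversible Markov laws satisfies*

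$$P_0^N\Big\{U\ge\frac T{64}\max\big\{(NT)^{-1/\max\{4,q\}},\,N^{-1}\big\}\Big\}\ge\frac34-\alpha.$$

In part (a), no sample size improves on the perfect-information bound. Part (b) holds even when $P_0$ is supplied as the model. In that case $\mathcal E=0$ and $\Lambda=1$, so (10) matches it at fixed confidence levels, apart from the logarithmic factor at $q=4$.

## 7 Conclusion

Time symmetry makes the irreducible forecast error observable. Under that symmetry, a policy can be certified against all nonanticipative competitors without smoothness constants or a sufficient history summary. The sampling cost is optimal, up to a logarithmic factor at $q=4$, and is independent of the dimension of the uncertainty. We have not shown that the dependence on $\tau$ is sharp, and we report no numerical experiments. It remains open which qualitative conditions give comparable guarantees for strongly directional processes.

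## Guide to the appendices

Appendix A proves the calibration results. Appendix B treats coverage, width, and termination. Appendix C proves the lower bounds.

## A Calibration: Proofs

### A.1 Two martingales

For $k=(i,t)$, let $\mathcal F_k$ be generated by the complete hidden paths $1,\ldots,i-1$ and by $X_0^i,\ldots,X_t^i$. Let $\mathcal B_k$ be generated by the hidden paths $i+1,\ldots,N$ and by $X_t^i,\ldots,X_{T+1}^i$. The first family increases with $k$, and the second decreases.

Put $m_k^\pm=\int\phi_k\,dK_k^\pm$. Both $\phi_k$ and $m_k^\pm$ are determined by $X_t^i$. The past and future of a Markov chain are independent given its present, so

$$\mathbb E[r_k^+\mid\mathcal F_k]=m_k^+,\qquad\mathbb E[r_k^-\mid\mathcal B_k]=m_k^-.$$

Expanding the inner products gives

$$Z_k=\|m_k^+-u_k\|^2+\underbrace{\langle r_k^+-m_k^+,r_k^--2u_k\rangle}_{Z_k^\rightarrow}+\underbrace{\langle m_k^+,r_k^--m_k^-\rangle}_{Z_k^\leftarrow}+\underbrace{\langle m_k^+,m_k^--m_k^+\rangle}_{Z_k^{\rm as}}.\tag{A.1}$$

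The vectors $r_k^-$ and $u_k$ are $\mathcal F_k$-measurable. Hence $Z_k^\rightarrow=Z_k-\mathbb E[Z_k\mid\mathcal F_k]$ is a martingale difference sequence in increasing order. Likewise, $\mathbb E[Z_k^\leftarrow\mid\mathcal B_k]=0$, and $Z_{k'}^\leftarrow$ is $\mathcal B_k$-measurable for $k'>k$. Thus $Z_k^\leftarrow$ is a martingale difference sequence in decreasing order.

The matrix $(I+\Sigma_k)^{-1/2}$ is a contraction. Therefore $\|\phi_k(w)\|\le\sqrt M$, the range of $\phi_k$ has diameter at most $\sqrt M$, and $|Z_k|\le4M$. Also,

$$\|m_k^--m_k^+\|\le\sqrt M\,\mathrm{TV}(K_k^+,K_k^-).$$

Cauchy–Schwarz, Assumption 1, and $\tau\sqrt M\le\eta$ now give

$$\big|\overline{Z^{\rm as}}\big|\le\eta\,\big(\overline{\|m^+\|^2}\big)^{1/2}.\tag{A.2}$$

### A.2 Proof of Proposition 1

If $\eta>1/8$, part (a) follows from $\|d_k\|_\infty\le1$, and the bounds in (b) and (c) exceed one. Assume $\eta\le1/8$.

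*1. Control the forward martingale.* Set $\lambda=\eta/M$. Then $|\lambda Z_k|\le1/2$ and $\ell/(\lambda n)\le\eta$. We use $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, a standard device for bounds involving observed squares (Fan et al., 2015). It gives

$$\mathbb E\big[e^{-\lambda Z_k-\lambda^2Z_k^2}\mid\mathcal F_k\big]\le e^{-\lambda\mathbb E[Z_k\mid\mathcal F_k]}.$$

Thus $\exp\sum_k(-\lambda Z_k^\rightarrow-\lambda^2Z_k^2)$ has expectation at most one. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$-\overline{Z^\rightarrow}\le\eta\,\overline{Z^2}/M+\eta.\tag{A.3}$$

*2. Control the backward martingale.* Given $\mathcal B_k$, the variable $Z_k^\leftarrow$ is centered and lies in an interval of length $\sqrt M\|m_k^+\|$. Apply Hoeffding's lemma in decreasing order of $k$. It shows that $\exp\sum_k(-\lambda Z_k^\leftarrow-\lambda^2M\|m_k^+\|^2/8)$ has expectation at most one. With probability at least $1-e^{-\ell}$,

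$$-\overline{Z^\leftarrow}\le\eta\,\overline{\|m^+\|^2}/8+\eta.\tag{A.4}$$

*3. Bound the coordinate errors.* Let $S=\overline{\|m^+-u\|^2}$, so that $\overline{\|m^+\|^2}\le2S+2\overline{\|u\|^2}$. On both events, (A.1)–(A.4) and $\sqrt x\le(1+x)/2$ imply

$$S\le\overline Z+\eta\Big(\frac{\overline{Z^2}}M+\frac52+\frac58\,\overline{\|m^+\|^2}\Big)\le\Gamma+\frac54\eta S.$$

Since $\eta\le1/8$, we obtain $S\le32\Gamma/27$.

We have $d_k=(I+\Sigma_k)^{1/2}(m_k^+-u_k)$, and each diagonal entry of $\Sigma_k$ is at most $1/4$. Hence $\|d_k\|_\infty^2\le\frac54\|m_k^+-u_k\|^2$. Averaging gives

$$\big(\overline{\|d\|_\infty}\big)^2\le\tfrac54S\le2\Gamma,$$

which proves (a).

*4. Bound the second moments.* Let $\Omega_k^\pm=\int\phi_k\phi_k^\top dK_k^\pm$. We seek random numbers $\Lambda_k\ge1$ such that

$$\max\{\|m_k^+\|,\|u_k\|\}\le\Lambda_k,\qquad\|\Omega_k^\pm\|_F\le\sqrt M\Lambda_k.\tag{A.5}$$

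For (c), take $\Lambda_k=\sqrt M$. We also have $\mathbb ES\le M\,\mathbb E\overline{\|d\|_\infty^2}$.

For (b), take $\Lambda_k$ to be the maximum of the three norms in (3). Since $\int\phi_k\phi_k^\top dR_k\preceq I$, every $h\in L^2(R_k)$ satisfies $\|\int\phi_kh\,dR_k\|\le\|h\|$. This proves the first inequality in (A.5) and gives $\mathbb ES\le\mathcal E^2$. For any matrix $\Theta$ with $\|\Theta\|_F=1$,

$$\int(\phi_k^\top\Theta\phi_k)^2dR_k\le M\int\|\Theta\phi_k\|^2dR_k\le M.$$

Cauchy–Schwarz gives $\langle\Theta,\Omega_k^\pm\rangle\le\sqrt M\|p_k^\pm\|$, which proves the second inequality.

*5. Bound the expected radius.* In either case, write $\Lambda_*^2=n^{-1}\sum_k\mathbb E\Lambda_k^2$. Conditional independence of $r_k^+$ and $r_k^-$ yields

$$\mathbb E\langle r_k^+,r_k^-\rangle^2=\mathbb E\operatorname{tr}(\Omega_k^+\Omega_k^-)\le M\,\mathbb E\Lambda_k^2.$$

Each of $|\langle r_k^+,u_k\rangle|$, $\|u_k\|^2$, and $|Z_k^\leftarrow|$ is at most $\sqrt M\Lambda_k$. In particular, $\mathbb E\overline{Z^2}\le16M\Lambda_*^2$. Orthogonality of martingale differences, $\sqrt{M/n}\le\eta$, and (A.2) give

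$$\mathbb E\big|\overline{Z^\rightarrow}\big|\le4\Lambda_*\eta,\qquad\mathbb E\big|\overline{Z^\leftarrow}\big|\le\Lambda_*\eta,\qquad\mathbb E\big|\overline{Z^{\rm as}}\big|\le\Lambda_*\eta.$$

Substituting in (A.1) and (4) shows that $\mathbb E\Gamma_+\le\mathbb ES+27\Lambda_*^2\eta$. Jensen's inequality then gives

$$\mathbb E\rho\le\sqrt{2\,\mathbb ES}+8\Lambda_*\sqrt\eta.$$

The two choices in step 4 prove (b) and (c). ∎

### A.3 Proof of Theorem 1

Let $d_{k,j}$ be the error vector at level $j$, and fix $j'\le j_\star$. Approximate a query by a point of $\mathcal A_{t,j'}$ and follow its parents to level zero. Its response is the sum of a level-zero response, $j'$ parent differences, and a remainder bounded by $2^{-j'}W$. Integrating against $K_k^+-\widehat K_k$ gives

$$\Delta_k\le W\Big(2^{1-j'}+4\sum_{j=0}^{j'}2^{-j}\|d_{k,j}\|_\infty\Big).$$

Proposition 1(a) holds at all levels except with probability at most

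$$\sum_j2e^{-\ell_j}\le\frac\delta4\cdot\frac2{1-e^{-1}}<\delta.$$

Averaging over $k$ and minimizing over $j'$ proves coverage.

For (7), note that $\omega\ge1$ gives $\beta=6W$. Otherwise, take $j'=j_\star$ and put $\gamma=\omega^{\max\{4,q\}}$. The parameter $\eta_j$ at level $j$ satisfies

$$\eta_j^2\le(2^jL)^q\big(1+\min\{j,j_\star-j\}\big)\gamma.$$

Since $2^{1-j_\star}\le4\omega$, Proposition 1(b) yields

$$\frac{\mathbb E\beta}W\le4\omega+12\mathcal E+32\Lambda L^{q/4}\gamma^{1/4}\sum_{j=0}^{j_\star}2^{j(q/4-1)}\big(1+\min\{j,j_\star-j\}\big)^{1/4}.$$

For $q\le4$ we have $\gamma^{1/4}=\omega$. The sum is bounded by a constant depending on $q$ if $q<4$, and by $(1+j_\star)^{5/4}$ if $q=4$. For $q>4$, it is at most $C_q2^{j_\star(q/4-1)}\le C_q\omega^{1-q/4}$, while $\gamma^{1/4}=\omega^{q/4}$. Each case gives (7). ∎

## B Certification: Proofs

### B.1 Proof of Theorem 2

Let $\widehat a_k$ and $a_k$ be the queries of $\widehat\pi$ and a competitor $\pi$. Both are $\mathcal F_k$-measurable. Define

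$$I_k=H_t(\widehat a_k,\xi_{t+1}^i)-H_t(a_k,\xi_{t+1}^i)-\widehat Q_k(\widehat a_k)+\widehat Q_k(a_k).$$

The definition of $F_i$ and (2) give

$$C(x^{\widehat\pi},\xi^i)-C(x^\pi,\xi^i)=F_i(x^{\widehat\pi})-F_i(x^\pi)+\sum_tI_{(i,t)},\qquad\big|\mathbb E[I_k\mid\mathcal F_k]\big|\le2\Delta_k.\tag{B.1}$$

The difference of the penalized costs is at most $D_i$. Given $\mathcal F_k$, the variable $I_k$ lies in an interval of length $2W$. By the Azuma–Hoeffding inequality, with probability at least $1-\alpha$,

$$\sum_kI_k\le2\sum_k\Delta_k+W\sqrt{2n\log(1/\alpha)}.$$

Together with Theorem 1, this proves (b).

For (a), put $g=\operatorname{gap}(\widehat\pi)$ and $G_{\max}=D_{\max}+2TW$, and define

$$G_i=D_i+2\sum_t\Delta_{(i,t)}\in[0,G_{\max}].$$

Take expectations in (B.1) conditional on the earlier paths, along competitors whose costs approach $V^\star$. The conditional mean of $G_i$ is then at least $g$.

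If $g\le2c$, coverage follows from $U\ge2c$. Otherwise, set $\lambda=\sqrt{2c/g}/G_{\max}<1/G_{\max}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E\big[e^{-\lambda G_i}\mid\text{earlier paths}\big]\le\exp\{-\lambda(1-\lambda G_{\max}/2)g\}.$$

Iterating and applying Markov's inequality gives $N^{-1}\sum_iG_i\ge g-\sqrt{2cg}$ with probability at least $1-\alpha$. On the event in Theorem 1, this average is at most $G$. Solving $g-\sqrt{2cg}\le G$ yields

$$g\le G+c+\sqrt{c^2+2cG}\le U.$$

A union bound completes the proof. ∎

### B.2 Proof of Corollary 1

Telescoping the continuation terms gives

$$F_i(x)=v_1(s_1,\xi_1^i)+\sum_t\big[\widehat Q_{(i,t)}(a_t)-v_t(s_t,\xi_t^i)\big].$$

By (9), each bracket lies in $[0,W]$, and all vanish under the model's minimizing policy $\pi^0$. This verifies the stated inner value and $D_{\max}=TW$.

Apply (B.1) with $\pi=\pi^0$, for which the difference of penalized costs equals $D_i$. Since $J(\pi^0)\ge V^\star$,

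$$\mathbb ED_i\le\operatorname{gap}(\widehat\pi)+2\sum_t\mathbb E\Delta_{(i,t)}.$$

Centering each response at the midpoint of its range shows that $\Delta_k\le(W/2)\|p_k^+-\widehat p_k\|$. Hence

$$\mathbb EG\le\operatorname{gap}(\widehat\pi)+TW\mathcal E+2T\,\mathbb E\beta.$$

Finally, $U\le(1+\kappa)G+3c/\kappa$ and $c=3TW\log(1/\alpha)/N$. Substituting (7) proves (10). ∎

### B.3 Proof of Theorem 3

*1. Verify the inputs.* Hoffman's (1952) bound states that nonempty polyhedra with a common constraint matrix are Lipschitz in their right-hand sides, in Hausdorff distance. Thus $s\mapsto\mathcal X_t(s,w)$ is Lipschitz uniformly in $w$.

Backward induction in (9) shows that the values and responses are bounded and Lipschitz in $s$ and $a$, respectively, with constants independent of the kernel. Compactness and the measurable maximum theorem provide measurable minimizers. Assumption 2 therefore holds with the same $W,L,q$ at every check. Theorem 2(a) and $\sum_\nu1/[\nu(\nu+1)]=1$ prove the first claim.

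*2. Control the empirical kernel.* Now let $\xi$ be stationary, reversible, and Markov, with kernel $K$ and stationary law $\mu$. Take $X_t=\xi_t$. Let $\Pi_\nu$ be conditional expectation under $\mu$ given $\mathcal P_\nu$.

Consider a function $h$ with $|h|\le h_{\max}$ that is independent of the stage-$t$ batch. Given that a cell contains $m$ observations, its estimate of $\Pi_\nu Kh$ has mean squared error at most $4h_{\max}^2/(m+1)$. This includes $m=0$. For a cell of probability $p>0$, we have $\mathbb E[1/(m+1)]\le1/(N_\nu p)$. Summing over cells and applying Cauchy–Schwarz gives

$$\mathbb E\|\widehat K_th-\Pi_\nu Kh\|_{L^1(\mu)}\le2h_{\max}/\sqrt\nu.\tag{B.2}$$

Both $K$ and $\Pi_\nu$ are contractions on $L^1(\mu)$. By martingale convergence, $\Pi_\nu$ converges strongly to the identity.

*3. Show that the forecast errors vanish.* Let $V_t$ and $H_t^\star$ be the values and responses obtained from (9) with the true kernel. We prove by backward induction that, as $\nu\to\infty$,

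$$\mathbb E\int\sup_{s\in\mathcal S_t}|v_t(s,w)-V_t(s,w)|\,\mu(dw)\to0.\tag{B.3}$$

This is immediate at $T+1$. Suppose it holds at $t+1$. For each fixed $a$, the function $H_t(a,\cdot)$ then converges to $H_t^\star(a,\cdot)$ in expected $L^1(\mu)$ norm. It depends only on later-stage batches, so (B.2) applies. Both $\widehat K_tH_t(a,\cdot)$ and $KH_t(a,\cdot)$ therefore converge to $KH_t^\star(a,\cdot)$ in the same sense.

These functions share a Lipschitz constant on the compact set $\mathcal A_t$. Passing to a finite cover shows that convergence also holds with $\sup_a$ inside the integral. This proves (B.3) at stage $t$. It also proves $\mathbb E\Delta_{(1,t)}\to0$.

*4. Conclude termination.* At a fixed level $j$, we have $\|d_{k,j}\|_\infty\le\min\{1,2^j\Delta_k/W\}$ and $\eta_j\to0$. Proposition 1(c) gives $\mathbb E\rho_j\to0$. Since $j_\star\to\infty$, (6) implies $\limsup\mathbb E\beta\le2^{1-j'}W$ for every $j'$.

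The selected policy minimizes (9), so every $D_i$ is zero. Also, $c\to0$. The reports therefore tend to zero in probability. The probability of never stopping is at most $\inf_\nu\mathbb P\{U_\nu>\epsilon\}=0$. ∎

## C Statistical Boundaries: Proofs

### C.1 Proof of Proposition 2

Discard states of stationary probability zero. Partition $[0,1)$ into intervals $I_x$ whose lengths are the stationary probabilities of $X$. Fix an integer $m$ and shifts $\zeta_0,\ldots,\zeta_{m-1}\in[0,1)$.

Given $X$, independently draw an index $\iota_t$ uniformly from $\{0,\ldots,m-1\}$ and a point $\upsilon_t$ uniformly from $I_{X_t}$. Set

$$w_t=g(X_t),\qquad y_t=\frac{\iota_t+\big((\zeta_{\iota_t}+\upsilon_t)\bmod1\big)}m,$$

and call the resulting law $P_\zeta$.

Someone who knows $\zeta$ can recover $X_t$ from $y_t$. Thus $P_\zeta$ is stationary and Markov. If $X$ is reversible, the law of $(\xi_t,\xi_{t+1})$ is symmetric, so $P_\zeta$ is reversible too. The law of $w$ is unchanged. Hence the gap under $P_\zeta$ is at least $J(\widehat\pi)-V_X$, and validity gives

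$$P_\zeta^N\{U\ge J(\widehat\pi)-V_X\}\ge1-\alpha.$$

Now draw the shifts independently and uniformly, once for all $N$ paths. Suppose the $N(T+2)$ sampled indices are distinct. Conditional on these indices and the hidden paths, the fractional parts are independent and uniform, just as under $P_X$. The mixture of $P_\zeta^N$ is therefore within total variation $N^2(T+2)^2/m$ of $P_X^N$. Letting $m\to\infty$ proves the claim. ∎

### C.2 Proof of Theorem 4

For (a), apply Proposition 2 to $X_t=(w_t,\ldots,w_{t+T})$. Observing $X_1$ reveals all uncertainty relevant to the program, so $V_X$ is the perfect-information value. We prove (b) in five steps.

*1. Define the program.* There is no state, and $x_t\in[0,1]^q$. The observation $w$ ranges over the compact set of functions $[0,1]^q\to[-1/2,1/2]$ that are 1-Lipschitz in the maximum norm. The cost is $w_{t+1}(x_t)$, and $\widehat\pi$ always chooses zero. A grid with $\lceil1/(2\epsilon)\rceil^q\le\epsilon^{-q}$ points verifies Assumption 2 with $W=L=1$.

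*2. Define the null law.* Divide the cube into $M=m^q$ equal subcubes with centers $x^{(j)}$. Put

$$h_j(x)=\Big(\frac1{2m}-\|x-x^{(j)}\|_\infty\Big)_+,\qquad w_t=\sum_{j=1}^M\varsigma_{t,j}h_j,\qquad\varsigma_{t,j}\in\{-1,1\}.$$

Each $h_j$ vanishes outside the interior of its subcube. Hence $w_t$ is 1-Lipschitz and $w_t(0)=0$. Under $P_0$, all signs and features are independent and uniform. Every policy has expected cost zero, and the Bellman values are zero.

*3. Construct a nearby reversible chain.* Introduce a label $(j,\sigma)$, initially uniform on $\{1,\ldots,M\}\times\{-1,1\}$. At each step, retain it with probability $1/2$ and otherwise redraw it uniformly. Given the labels, draw the sign vectors independently, with density $1+\theta\sigma\varsigma_{t,j}$ relative to the uniform law. Here $0<\theta\le1/4$.

The label and signs together form a stationary reversible chain $X$. An observer of the label can choose $x^{(j)}$ when $\sigma=-1$ and zero otherwise. This gives

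$$V_X\le-\frac{T\theta}{8m}.\tag{C.1}$$

To compare $P_X$ with $P_0$, reveal the redraw times, which can only increase relative entropy. Given these times, the blocks between redraws are independent. A block of length $l$ has likelihood ratio

$$1+\frac1M\sum_{j=1}^M\ \sum_{\substack{\varnothing\ne\mathcal I\subseteq\{1,\ldots,l\}\\|\mathcal I|\text{ even}}}\theta^{|\mathcal I|}\prod_{t\in\mathcal I}\varsigma_{t,j}.$$

The monomials are orthonormal, so its $\chi^2$-divergence is

$$\frac1M\sum_{r\ge1}\binom l{2r}\theta^{4r}\le\frac{\theta^4}M\binom l2(1+\theta^2)^{l-2}.$$

This also bounds its relative entropy. A block of length $l$ starts at a given position with probability at most $2^{1-l}$, and there are $N(T+2)\le3n$ positions. Using $1+\theta^2\le5/4$,

$$\mathrm{KL}(P_X^N\|P_0^N)\le\frac{3n\theta^4}{2M}\sum_{l\ge2}\binom l2\Big(\frac58\Big)^{l-2}=\frac{3n\theta^4}{2M}\Big(\frac83\Big)^3\le\frac{30n\theta^4}M.$$

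*4. Choose the parameters.* If $q\le4$, take $m=1$ and $\theta=n^{-1/4}/4$. If $q>4$, take $m=\lceil n^{1/q}\rceil$ and $\theta=1/4$. In both cases the relative entropy is below $1/8$, so Pinsker's inequality bounds total variation by $1/4$. By (C.1),

$$J(\widehat\pi)-V_X\ge\frac T{64}\,n^{-1/\max\{4,q\}}.$$

Proposition 2 shows that $U$ is at least this quantity with $P_X^N$-probability at least $1-\alpha$. The same event has $P_0^N$-probability at least $3/4-\alpha$.

*5. Obtain the term $1/N$.* Take $m=1$ and a different hidden chain. With probability $1/(4N)$, a path stays in a special state whose sign is always $-1$. Otherwise, its signs are independent and uniform. This chain is stationary and reversible, and

$$V_X\le-\frac T{8N},\qquad\mathrm{TV}(P_X^N,P_0^N)\le\frac14.$$

Proposition 2 gives $U\ge T/(8N)$ with $P_0^N$-probability at least $3/4-\alpha$. Choosing the null law corresponding to the larger term in the theorem completes the proof. ∎
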